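# Reinforcement Learning with Guidance from Censored Demonstrations: The Price of Hidden Coordinates for Finite Model Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Demonstrations are a standard remedy for sparse rewards, but they often record only a projection of the state, with no actions or rewards. We determine what this censoring costs. We consider finite episodic MDPs with total reward in $[0,1]$, a known censoring map, and a finite class $\mathcal M$ containing the true model. The learner sees the full state online. It must compete with every policy whose censored visitation counts are at most $C$ times the demonstration distribution. We show that $O(C\log|\mathcal M|/\varepsilon)$ censored samples and $\tilde O(CK\log|\mathcal M|/\varepsilon^2)$ episodes suffice for expected error $\varepsilon$. Here $K$ measures only the hidden part of the state: it bounds either the number of hidden modes or the star number of the class on states that share a censored value. In the first case, and for sufficiently large classes, our trade-off between demonstrations and episodes is minimax optimal up to constants. We also prove a converse for every class: if the star number is large, some task built from the class stays hard with unlimited censored demonstrations. As an application, position-only demonstrations suffice for discretized $k$-joint mechanical systems with Gaussian noise, with $K=O(k^2)$. The guarantees are statistical, and the algorithm is not computationally efficient.

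## 1 Introduction

When rewards are sparse, a reinforcement learning (RL) agent may need exponentially many episodes to see any useful feedback. Data from a sub-optimal behavior policy can tell it where to look. Such data are often incomplete: a video shows positions but not velocities or torques, and a kinematic simulator has no Lidar. Rengarajan et al. (2022) showed experimentally that their LOGO algorithm benefits from demonstrations with censored states. Their analysis bounds the change in performance over one iteration, and it does not cover censoring.

Censoring removes the usual ways of exploiting demonstrations. The data do not determine the dynamics, and the demonstrator cannot be cloned because its actions may depend on what was hidden. Even a policy that reproduces the censored data exactly can be useless (Remark 1). Which coordinates can be hidden without losing the benefit of demonstrations, and at what cost?

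We answer this question by treating the demonstrations as a budget on visits to censored states. A guidance step learns the budget from a few samples. A policy improvement step then explores among plans that respect it. The budget controls exploration across visible states, so the learner pays only for exploring the hidden states behind each of them. It pays this price once, not once per time step.

Our results assume a finite realizable model class and a known censoring map.

(i) We bound the number of demonstrations and episodes needed to compete with every covered policy. The bound involves the complexity $K$ of the hidden coordinates, and needs no structural assumption on the visible ones (Theorem 1).

(ii) When $K$ counts hidden modes and the class is sufficiently large, the whole trade-off between demonstrations and episodes is optimal up to constants (Theorem 2).

(iii) For each class and censoring map, a star number characterizes, up to polynomial factors and $\log|\mathcal M|$, the cost of the hardest task built from that class (Theorem 3).

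(iv) For discretized mechanical systems with Gaussian noise, hiding all velocities and torques costs a factor quadratic in the number of joints, up to logarithms (Corollary 1).

### 1.1 Related Work

**Learning from Demonstration:** POfD (Kang et al., 2018) and LOGO guide a policy gradient method toward the behavior policy. We take the censored setting from LOGO, but we do not analyze that algorithm. Sun et al. (2019) imitate from fully observed states without actions. Zhang et al. (2020), Wang et al. (2021) and Tennenholtz et al. (2022) study data with hidden confounders, through causal identification or by restricting the solutions consistent with the data. To our knowledge, these works do not bound the cost of exploration by the complexity of the hidden part alone.

**Offline and Hybrid RL:** With complete transitions, a model class and coverage of one policy suffice (Uehara & Sun, 2022); Song et al. (2023) add online interaction. The closest work is Song et al. (2024). They use uncensored states without actions, assume that a policy generates the data distribution, and give evidence of hardness without that assumption. We allow censoring and arbitrary data distributions, but we need a model class, whereas their method is model-free. Tan & Xu (2024) divide the state-action space into an offline region and an online region. We instead divide every state into a visible part and a hidden part.

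**Exploration and Estimation:** Our mode number is a conditional form of pushforward coverability (Xie et al., 2023; Amortila et al., 2024). The star number is due to Hanneke & Yang (2015), and real-valued versions appear in Foster et al. (2021a,b). Our online step is optimistic posterior sampling (Zhang, 2022; Agarwal & Zhang, 2022). Wang et al. (2024) use variance arguments to obtain horizon-free model-based bounds. Stopping outside the demonstrated region goes back to Ainsworth et al. (2019). The guidance step adapts an idea from hypothesis selection: find a surrogate that is as good as the unknown distribution for every hypothesis (Bousquet et al., 2019; 2021).

## 2 Preliminaries and Problem Setting

### 2.1 Preliminaries

An episodic MDP has finite layers of states $\mathcal S_1=\{s_1\},\mathcal S_2,\dots,\mathcal S_{H+1}$ and finite action sets. Let $\mathcal X$ be the set of state-action pairs $x=(s,a)$ in the first $H$ layers. A model $M$ gives each $x$ a distribution $P_M(\cdot|x)$ over outcomes $y=(r,s')$. The reward $r$ lies in a finite subset of $[0,1]$, and $s'$ lies in the next layer. Policies may be randomized and history dependent, and $J_M(\pi)$ is the expected total reward. For the true model $M^\star$ we write $P^\star$ and $J$.

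**Definitions and Notations:** The Hellinger distance is defined by $D(P,Q)^2=1-\sum_y\sqrt{P(y)Q(y)}$. It satisfies $\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2=2D^2$ and $D^2\le D_{\rm TV}\le\sqrt2D$. Put $D_{M,M'}(x)=D(P_M(\cdot|x),P_{M'}(\cdot|x))$ and $D_M=D_{M,M^\star}$. The total mass of a measure $m$ is $|m|$. The letter $c$ denotes positive universal constants.

### 2.2 Problem Setting

**Assumption 1.** The learner knows a finite class $\mathcal M\ni M^\star$, with $\ell:=\log|\mathcal M|\ge1$. In every model of the class, the total reward of an episode lies in $[0,1]$.

A known censoring map $o$ gives each state a *label* in a finite set $\mathcal Z$. The *footprint* of a policy is
$$d_M^\pi(z)=\mathbb E_{M,\pi}\sum_{h=1}^H\mathbf 1\{o(s_h)=z\}.$$
The learner receives $n$ independent labels from an unknown distribution $\nu$ on $\mathcal Z$. It then plays $T$ fully observed episodes, each starting at $s_1$, and outputs a policy $\hat\pi$.

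A policy $\pi$ is *$C$-covered* if $d^\pi_{M^\star}\le C\nu$. This condition concerns labels only. Footprints have mass $H$, so $C$ absorbs one factor of the horizon. For example, taking one random step from each demonstration of a behavior policy $\pi_{\rm b}$ gives $\nu=d_{M^\star}^{\pi_{\rm b}}/H$. Then $\pi_{\rm b}$ is $H$-covered, and any policy whose footprint is at most $C_0$ times that of $\pi_{\rm b}$ is $C_0H$-covered. The distribution $\nu$ may also come from a different simulator.

**Remark 1.** Matching the censored data is not enough. Consider a lock whose state holds a fresh random bit $w_h$ and a flag recording whether all earlier actions were correct. The correct action is $w_h\oplus\theta_h$ for unknown bits $\theta_h$, and reward is paid at the end if the flag is set. If the bit and the flag are hidden, the actions of the optimal policy look like coin flips. The uniform policy then reproduces the censored demonstrations exactly, even with actions recorded, yet it succeeds with exponentially small probability.

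The hidden part must therefore be explored, and we measure the difficulty of doing so in two ways. The *fiber* $\mathcal X_z$ is the set of pairs $(s,a)$ with $o(s)=z$ at which the models in $\mathcal M$ do not all agree.

**Definition 1.** (a) For $\alpha\ge0$, the *star number* $\mathfrak s_z(\alpha)$ is the largest $k$ for which there are $x_1,\dots,x_k\in\mathcal X_z$ and $M_0,\dots,M_k\in\mathcal M$ such that, for every $i\ge1$,
$$D_{M_i,M_0}(x_i)>\alpha,\qquad D_{M_i,M_0}(x_i)^2>\sum_{j\ne i}D_{M_i,M_0}(x_j)^2 .$$
We call such a configuration a *star*.

(b) Let $P^\star(s|x)$ and $P^\star(z|x)$ be the probabilities that the next state is $s$ and that it has label $z$. Put $\mu(s_1)=1$, and otherwise $\mu(s)=\max_xP^\star(s|x)/P^\star(o(s)|x)$ with $0/0=0$. The *mode number* is $\kappa_z=\sum_{(s,a)\in\mathcal X_z}\mu(s)$.

Both numbers are at most $|\mathcal X_z|$, and they can be far smaller (Section 5). Neither restricts the number of labels or how the dynamics vary between labels.

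## 3 Algorithm and Performance Guarantee

### 3.1 Algorithm

A *stopping policy* may end the episode early. It decides whether to stop at step $h$ from the history up to $(s_{h-1},a_{h-1})$ and the label $o(s_h)$. If it continues, it chooses $a_h$ from the full history. It keeps the rewards already collected, and its footprint counts only the steps at which it continues. Randomized stopping policies are mixtures of deterministic ones.

The value of a *budget* $m\in\mathbb R^{\mathcal Z}$ to model $M$ is
$$u_M(m)=\max_\pi\Big\{J_M(\pi)-\sum_z\big(d_M^\pi(z)-m(z)\big)_+\Big\},\tag{1}$$
where the maximum is over stopping policies. This function is concave. For $m\ge0$ the maximum is attained by a policy with footprint at most $m$ (Lemma 3). The algorithm has parameters $C\ge1$, $\Lambda>1$ and $\eta\in(0,1]$.

**Step 1: Guidance.** Let $q_1$ be uniform on $\mathcal M$. For $t=1,\dots,n$, let $m_t$ maximize $\mathbb E_{M\sim q_t}u_M(m)$ over $m\ge0$ with $|m|=\Lambda C$. The optimality conditions give supergradients $\psi_{t,M}$ of $u_M$ at $m_t$ such that, with $b_{t,M}=\langle\psi_{t,M},m_t\rangle$,
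$$\Lambda C\;\mathbb E_{M\sim q_t}\psi_{t,M}(z)\le\mathbb E_{M\sim q_t}b_{t,M}\qquad\text{for all }z.\tag{2}$$
Read the next demonstrated label $z_t$ and set
$$q_{t+1}(M)\propto q_t(M)\,\Lambda^{\psi_{t,M}(z_t)-b_{t,M}/C}.$$
The output is $\hat m=\frac1n\sum_tm_t$. One can read $\psi_{t,M}(z)$ as the price that $M$ would pay for more budget at $z$. A model gains weight when a demonstration lands where its price is high.

**Step 2: Policy Improvement.** For each $M$, let $\pi_M$ attain $u_M(\hat m)$ with footprint at most $\hat m$. Let $\bar\pi_M$ follow $\pi_M$ and, after it stops, finish the episode with arbitrary fixed actions. Let $p_1$ be uniform on $\mathcal M$. In episode $t$, draw $M_t\sim p_t$, run $\bar\pi_{M_t}$, observe $(x_h,y_h)_{h\le H}$, and set
$$p_{t+1}(M)\propto p_t(M)\,e^{\eta u_M(\hat m)}\prod_{h=1}^HP_M(y_h|x_h)^{1/4}.$$
The output $\hat\pi$ is the uniform mixture of the $T$ policies played.

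### 3.2 Performance Guarantee

We analyze the two steps separately, under Assumption 1. The learned budget need not resemble $\nu$, but it is almost as valuable as $C\nu$ to every model.

**Lemma 1.** For every $M\in\mathcal M$,
$$\mathbb E\,u_M(\hat m)\ge u_M(C\nu)-\frac{C\ell}{n\log\Lambda}.$$

For a distribution $p$ on $\mathcal M$, we measure the information in one episode by
$$\Phi(p)=\mathbb E_{M,M'\sim p}\;\mathbb E_{M^\star,\bar\pi_{M'}}\min\Big\{1,\sum_{h=1}^HD_M(x_h)^2\Big\},$$
with $M$ and $M'$ independent. The next bound is a standard property of optimistic posterior sampling.

**Lemma 2.** Conditionally on $\hat m$,
$$\sum_{t=1}^T\mathbb E\Big[u_{M^\star}(\hat m)-\mathbb E_{M\sim p_t}u_M(\hat m)+\frac{\Phi(p_t)}{12\eta}\Big]\le\frac\ell\eta+\eta T.$$

The main step concerns plans that share a budget on labels. If the models overestimate their own plans, then running one model's plan is informative about the other models.

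**Proposition 1.** Suppose $\min\{\kappa_z,\mathfrak s_z(\alpha)\}\le K$ for all $z$, and $d_M^{\pi_M}\le m$ for all $M$. For every $p$ and every integer $\lambda\ge1$,
$$\mathbb E_{M\sim p}\big[J_M(\pi_M)-J(\bar\pi_M)\big]\le348\lambda\sqrt{K|m|\Phi(p)}+116K|m|2^{-\lambda}+29\alpha H.$$
If $\kappa_z\le K$ for all $z$, this holds with $\lambda=1$ and without the last two terms.

Combining the three results gives the guarantee.

**Theorem 1.** Let Assumption 1 hold. Let $K\ge1$ and $\alpha\ge0$ satisfy $\min\{\kappa_z,\mathfrak s_z(\alpha)\}\le K$ for all $z$. Let $n\ge1$, $T\ge2$, $\lambda=\lceil\log_2T\rceil$ and $\eta=\min\{1,\sqrt{\ell/(\lambda^2\Lambda CKT)}\}$. Then for every $\nu$ and every policy $\pi$,
$$J(\pi)-\mathbb EJ(\hat\pi)\le\frac{C\ell}{n\log\Lambda}+c\lambda\sqrt{\frac{\Lambda CK\ell}{T}}+29\alpha H+\sum_z\big(d^\pi_{M^\star}(z)-C\nu(z)\big)_+ .$$
The last term vanishes when $\pi$ is $C$-covered. If $\kappa_z\le K$ for all $z$, the bound holds with $\lambda=1$ and $\alpha=0$.

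**Remark 2.** When $\kappa_z\le K$ for all $z$, expected error $\varepsilon$ against all $C$-covered policies is reached with
$$n=O\Big(\frac{C\ell}{\varepsilon\log\Lambda}\Big),\qquad T=O\Big(\frac{\Lambda CK\ell}{\varepsilon^2}\Big)\tag{3}$$
for any $\Lambda\ge2$, up to rounding. There are no hidden logarithms, and the horizon enters only through $C$. For a given $C$, the complexity of the hidden part affects the number of episodes but not the number of demonstrations.

## 4 Lower Bounds

The trade-off (3) cannot be improved, even when the demonstrations come from a behavior policy in the true MDP.

**Theorem 2.** There is a universal $c>0$ with the following property. Let $C\ge6$, $K\ge2$, $\Lambda\ge2$, $0<\varepsilon\le c$ and $\ell\ge c^{-1}\log(\Lambda CK/\varepsilon)$. There are two families of problems with $H=3$, $\log|\mathcal M|\le\ell$ and $|\mathcal X_z|\le K$ for all $z$. In both, the learner receives $n$ complete censored trajectories of a behavior policy, and an optimal policy is $C$-covered. A learner with expected sub-optimality at most $\varepsilon$ throughout a family must satisfy:

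(i) in the first family, $T\ge cCK\ell/\varepsilon^2$, for every $n$;

(ii) in the second family, $T\ge c\Lambda CK\ell/\varepsilon^2$ whenever $n\le cC\ell/(\varepsilon\log\Lambda)$.

**Remark 3.** Fix $C$, $K$ and $\varepsilon$, and take $\Lambda$ exponential in $\ell$. Part (ii) shows that without demonstrations the number of episodes can be exponential in $\ell$, even for $K=2$.

### 4.1 A Converse for Every Class

Theorem 2 concerns the worst class. We now fix $\mathcal M$ and $o$, and ask whether the censoring is harmless for all tasks that use these unknown dynamics.

A *task built on* $(\mathcal M,o)$ is a family of MDPs indexed by $M\in\mathcal M$, with common states, actions and labels, and with total reward in $[0,1]$. Each of its state-action pairs either has known dynamics or is a copy of some $x=(s,a)\in\mathcal X$. A copy has label $o(s)$, and its outcome is a known one-to-one function of a draw from $P_M(\cdot|x)$. The original problem is one such task. Put $\mathfrak s(\alpha)=\max\{1,\max_z\mathfrak s_z(\alpha)\}$.

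**Theorem 3.** Let Assumption 1 hold, and let $\varepsilon,\alpha\in(0,1)$.

(i) In every task of horizon $H$ built on $(\mathcal M,o)$, expected error $\varepsilon$ against all $C$-covered policies is reached with $O(C\ell/\varepsilon)$ censored samples and $\tilde O\big(C\,\mathfrak s(c\varepsilon/H)\,\ell/\varepsilon^2\big)$ episodes.

(ii) If $\mathfrak s(\alpha)\ge192/\alpha^4$, there is a task of horizon $2$ built on $(\mathcal M,o)$ in which the demonstrator is optimal and every policy is $2$-covered. In this task, every learner with $T\le\mathfrak s(\alpha)/384$ has expected sub-optimality at least $\alpha^2/32$ for some $M$, for every $n$.

**Remark 4.** Consider a sequence of classes with $\ell$ polynomial in a size parameter. All tasks built on them are learnable from censored demonstrations at cost polynomial in the size, $C$, $H$ and $1/\varepsilon$ if and only if $\mathfrak s(\alpha)$ is polynomial in the size and $1/\alpha$. The hardness in (ii) is caused by the censoring: one uncensored demonstration solves that task.

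## 5 Examples

**Rich sensors.** Suppose states have at most $A$ actions. Suppose also that, for each label $z$, the law of the next state given that it has label $z$ is always a mixture of the same $k$ distributions. These may be unknown and may have enormous support, as with Lidar scans generated by $k$ local obstacle configurations. For $s\ne s_1$, $\mu(s)$ is at most the sum of the $k$ probabilities of $s$. Hence $\kappa_z\le(k+1)A$.

**Hidden coordinates that enter linearly.** Here the star number is bounded by a dimension.

**Proposition 2.** Let $\phi:\mathcal X_z\to\mathbb R^d$ and $\gamma\in(0,1]$. Suppose that for all $M,M'\in\mathcal M$ there is a matrix $\Theta$ with
$$\gamma\min\{1,\|\Theta\phi(x)\|\}\le D_{M,M'}(x)\le\min\{1,\|\Theta\phi(x)\|\}\qquad\text{for all }x\in\mathcal X_z .$$
Then $\mathfrak s_z(0)\le8d/\gamma^2$.

**Mechanical systems.** Consider $k$ joints with positions $\mathbf q$, velocities $\mathbf v$, and at most $k$ torques $\mathbf u$ chosen from a finite set. In model $M$, one Euler step of length $\delta$ leads to the mean positions $\mathbf q+\delta\mathbf v$ and the mean velocities
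$$\mathbf v+\delta\,B_M(\mathbf q)^{-1}\big(E_M(\mathbf q)\mathbf u-Q_M(\mathbf q)[\mathbf v,\mathbf v]-F_M(\mathbf q)\mathbf v-g_M(\mathbf q)\big).$$
Here $Q_M(\mathbf q)$ is bilinear, and all coefficients depend arbitrarily on $\mathbf q$. Each coordinate receives independent Gaussian noise, with a standard deviation $\sigma>0$ common to all models. It is then rounded to a finite grid of spacing at most $\sigma$ whose range contains all the means. At the last step the system pays an independent Bernoulli reward whose mean is any function of $M$ and $\mathbf q$. The label is $(h,\mathbf q)$.

**Corollary 1.** For any finite class of such systems that contains the true one, $\mathfrak s(0)=O(k^2)$. Given position-only demonstrations from any behavior policy, $O(C_0H\ell/\varepsilon)$ samples and $\tilde O(C_0Hk^2\ell/\varepsilon^2)$ episodes suffice for expected error $\varepsilon$ against every policy whose footprint is at most $C_0$ times the demonstrator's.

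The bound does not depend on the noise level, and it needs no stability or controllability. The fibers here can be exponentially large in $k$, so spreading each label uniformly over its hidden completions would not give a polynomial bound.

## 6 Conclusion

For finite realizable model classes, censored demonstrations remove the cost of exploring the visible coordinates, up to the coverage factor. The remaining cost is governed by the hidden coordinates. We determined it up to constants in the worst case, and up to polynomial factors and $\log|\mathcal M|$ for the hardest task built from each class. Our guarantees hold in expectation, and the algorithm enumerates the class and plans exactly in each model. Whether a policy gradient method can achieve comparable guarantees remains open.

## A Useful Technical Results

**Lemma 3.** The function $u_M$ is concave, and its supergradients lie in $[0,1]^{\mathcal Z}$. For $m\ge0$ we have $u_M(m)\in[0,1]$, and some stopping policy has $J_M(\pi)=u_M(m)$ and $d_M^\pi\le m$.

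*Proof.* The pairs $(J_M(\pi),d_M^\pi)$ form a polytope, and the objective in (1) is jointly concave in this pair and $m$. Hence $u_M$ is concave. It is nondecreasing and $1$-Lipschitz in each coordinate, which bounds the supergradients. For $m\ge0$, stopping immediately shows that $u_M(m)\ge0$, and clearly $u_M(m)\le1$.

Take a maximizer with footprint $d$. Whenever it would continue at a label $z$, stop independently with probability $(1-m(z)/d(z))_+$. The new footprint is at most $m$. An extra stop occurs with probability at most $\sum_z(d(z)-m(z))_+$ and loses at most $1$. So the new policy is also a maximizer. ∎

For the next lemma, consider an experiment with steps $h=1,\dots,N$. It chooses $x_h$ from the past and an independent seed, and observes $y_h\sim P(\cdot|x_h)$. Let $\mathcal F_h$ be the information available before $y_h$ is drawn. For another kernel $Q$, put
$$D_h=D\big(P(\cdot|x_h),Q(\cdot|x_h)\big),\qquad L_h=\prod_{k<h}\frac{Q(y_k|x_k)}{P(y_k|x_k)}.$$

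**Lemma 4.** Let $\tau\le N+1$ be a stopping time with $L_h\in[1/4,4]$ for all $h<\tau$. Then:

(a) On $\{h<\tau\}$, $\mathbb E\big[\sum_{h\le k<\tau}D_k^2\mid\mathcal F_h\big]\le4$.

(b) $\mathbb P(L_\tau\notin[1/4,4])\le16\,\mathbb E\sum_{k<\tau}D_k^2$.

(c) $\mathbb EL_{N+1}^{1/4}\le1-\frac14\mathbb E\min\{1,\sum_hD_h^2\}$.

*Proof.* We have $\mathbb E[\sqrt{L_{k+1}}\mid\mathcal F_k]=\sqrt{L_k}(1-D_k^2)$. Telescoping gives, on $\{h<\tau\}$,
$$\mathbb E\Big[\sum_{h\le k<\tau}\sqrt{L_k}D_k^2\,\Big|\,\mathcal F_h\Big]=\sqrt{L_h}-\mathbb E\big[\sqrt{L_\tau}\mid\mathcal F_h\big].$$
Part (a) follows from $\sqrt{L_k}\in[1/2,2]$.

Since $\mathbb EL_\tau\le1$, the same identity gives
$$\mathbb E(1-\sqrt{L_\tau})^2\le2\big(1-\mathbb E\sqrt{L_\tau}\big)\le4\,\mathbb E\sum_{k<\tau}D_k^2.$$
Outside $[1/4,4]$ we have $(1-\sqrt L)^2\ge1/4$, which proves (b).

For (c), let $R=\prod_h(1-D_h^2)$. Successive conditioning gives $\mathbb E[\sqrt{L_{N+1}}/R]\le1$, with $0/0=0$. By Cauchy–Schwarz, $\mathbb EL_{N+1}^{1/4}\le\sqrt{\mathbb ER}\le1-\frac12\mathbb E(1-R)$. Finally, $1-R\ge1-e^{-\sum_hD_h^2}\ge\frac12\min\{1,\sum_hD_h^2\}$. ∎

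## B Proofs of the Results in Section 3

### B.1 Proof of Lemma 1

We first verify (2). At the maximizer $m_t$, the concave function $\mathbb E_{q_t}u_M$ has a supergradient $\bar\psi$ with $\langle\bar\psi,m-m_t\rangle\le0$ for all feasible $m$. By the sum rule, $\bar\psi=\mathbb E_{q_t}\psi_{t,M}$ for some supergradients $\psi_{t,M}$ of $u_M$. Taking $m$ concentrated at $z$ gives (2). The supergradient inequality also gives $0\le b_{t,M}\le u_M(m_t)-u_M(0)\le1$.

For $v\in[0,1]$, convexity gives $\Lambda^v\le1+(\Lambda-1)v$ and $\Lambda^{-v}\le1-(1-1/\Lambda)v$. The normalizing constant of the update is therefore at most
$$1-\frac{\Lambda-1}{\Lambda C}\,\mathbb E_{q_t}b_{t,M}+(\Lambda-1)\,\mathbb E_{q_t}\psi_{t,M}(z_t),$$
which is at most $1$ by (2). Since $q_{n+1}(M)\le1$ and $q_1(M)=e^{-\ell}$, every $M$ satisfies
$$\sum_{t=1}^n\big(C\psi_{t,M}(z_t)-b_{t,M}\big)\le\frac{C\ell}{\log\Lambda}.$$
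Given the past, the $t$-th term has mean $\langle\psi_{t,M},C\nu-m_t\rangle\ge u_M(C\nu)-u_M(m_t)$. Take expectations, divide by $n$, and use the concavity of $u_M$. ∎

### B.2 Proof of Lemma 2

Put $g_M=u_M(\hat m)-u_{M^\star}(\hat m)\in[-1,1]$. Let $\xi_t(M)$ be the fourth root of the likelihood ratio of $M$ to $M^\star$ in episode $t$, and put $Z_t=\mathbb E_{M\sim p_t}[e^{\eta g_M}\xi_t(M)]$. Then
$$\prod_tZ_t=\mathbb E_{M\sim p_1}\prod_te^{\eta g_M}\xi_t(M)\ge e^{-\ell},$$
by keeping only $M=M^\star$. Hence $-\ell\le\sum_t\mathbb E\log Z_t\le\sum_t\mathbb E(Z_t-1)$.

Lemma 4(c) and the bounds $\frac13\le e^{\eta g_M}\le1+\eta g_M+\eta^2$ give
$$\mathbb E[Z_t-1\mid\text{past}]\le\eta\,\mathbb E_{p_t}g_M+\eta^2-\Phi(p_t)/12 .$$
Sum over $t$ and divide by $\eta$. ∎

### B.3 Proof of Proposition 1

Fix $M$, and run $\bar\pi_M$ in $M^\star$. We include the policy's random seed in the history. Let $\omega_h$ be the history up to $s_h$, and put $z_h=o(s_h)$. Let $L_h=P_M(\omega_h)/P^\star(\omega_h)$ be the likelihood ratio.

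Call step $h$ *regular* if $L_h\in[1/4,4]$ and, when $2\le h\le H$,
$$P^\star(z_h|x_{h-1})\le4P_M(z_h|x_{h-1}).\tag{4}$$
Let $\tau$ be the first $h$ such that step $h$ is irregular, or $\pi_M$ stops at $h$, or $h=H+1$. Steps $h<\tau$ are called *active*.

**Active steps respect the budget.** An active history has $P^\star(\omega_h)\le4P_M(\omega_h)$. Therefore
$$\mathbb E\sum_{h<\tau}\mathbf 1\{z_h=z\}\le4m(z).\tag{5}$$
We also claim that every $s\in\mathcal S_h$ with label $z$ satisfies
$$\mathbb P(h<\tau,\ s_h=s)\le16\mu(s)m(z).\tag{6}$$
This is immediate for $h=1$. For $h\ge2$, we sum over active histories $\omega_{h-1}$ for which (4) holds at $z$ and $\pi_M$ continues on seeing $z$. Neither condition depends on which state with label $z$ is reached. Each such history contributes at most
$$P^\star(\omega_{h-1})\,\mu(s)\,P^\star(z|x_{h-1})\le16\,\mu(s)\,P_M(\omega_{h-1})P_M(z|x_{h-1}).$$
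The sum is at most $16\mu(s)d_M^{\pi_M}(z)$, which proves (6).

**Bounding the overestimate.** Let $W_h\in[0,1]$ be the conditional expectation in $M$ of the total reward of $\pi_M$, given $\omega_h$. Set $W_h=0$ if $P_M(\omega_h)=0$. At an active step, let $v_h$ be the variance in $M$ of $W_{h+1}$ given $\omega_h$, and put
$$\sigma_h=\max\{\sqrt{v_h},\,D_M(x_h)\}\le1 .$$
If step $\tau$ is regular, then $W_\tau$ is the reward collected so far. Rewards are nonnegative and $\mathbb EW_1=J_M(\pi_M)$, so
$$J_M(\pi_M)-J(\bar\pi_M)\le\mathbb E[W_1-W_\tau]+\mathbb P(\text{step }\tau\text{ is irregular}).$$

At an active step, $W_h$ is the mean of $W_{h+1}$ in $M$. The conditional mean of $W_h-W_{h+1}$ in $M^\star$ is therefore $\sum_y(P_M-P^\star)(y|x_h)(W_{h+1}-W_h)$. Apply the identity $a^2-b^2=2a(a-b)-(a-b)^2$ with $a=\sqrt{P_M}$ and $b=\sqrt{P^\star}$, and then Cauchy–Schwarz. The conditional mean is at most
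$$2\sqrt{2v_h}\,D_M(x_h)+2D_M(x_h)^2\le5\sigma_hD_M(x_h).$$

By Lemma 4(b), the likelihood ratio leaves its range at $\tau$ with probability at most $16\,\mathbb E\sum_{h<\tau}D_M(x_h)^2$. A label violating (4) has $P^\star(z|x)\le4(\sqrt{P^\star(z|x)}-\sqrt{P_M(z|x)})^2$. By data processing, such labels have total probability at most $8D_M(x)^2$. Since $D_M(x_h)\le\sigma_h$, we conclude that
$$J_M(\pi_M)-J(\bar\pi_M)\le29\,\mathbb E\sum_{h<\tau}\sigma_hD_M(x_h).\tag{7}$$

**Removing the horizon.** Fix an active history $\omega_h$. Any active continuation is at most $16$ times more likely in $M^\star$ than in $M$. In $M$, the remaining variances $v_k$ have expected sum at most $1/4$, since $W$ is a martingale in $[0,1]$. Together with Lemma 4(a), this gives
$$\mathbb E\Big[\sum_{h\le k<\tau}\sigma_k^2\,\Big|\,\omega_h\Big]\le4+4=8 .$$

Let $g:\mathcal X\to[0,1]$, and let $h_0$ be the first $h$ with $\sum_{k\le h}g(x_k)\ge1$. In the sum $\sum_{h<\tau}\sigma_h^2g(x_h)$, the steps before $h_0$ contribute at most $\min\{1,\sum_hg(x_h)\}$. The other steps contribute at most $8\,\mathbb P(h_0\le H)$ in expectation. Thus
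$$\mathbb E\sum_{h<\tau}\sigma_h^2g(x_h)\le9\,\mathbb E\min\Big\{1,\sum_{h=1}^Hg(x_h)\Big\}.\tag{8}$$

Now draw $M\sim p$, and define
$$w(x)=\mathbb E_M\mathbb E\sum_{h<\tau}\sigma_h^2\mathbf 1\{x_h=x\},\qquad I_z=\sum_{x\in\mathcal X_z}w(x)\,\mathbb E_MD_M(x)^2,$$
$$S_z=\mathbb E_M\mathbb E\sum_{h<\tau}\sigma_hD_M(x_h)\mathbf 1\{x_h\in\mathcal X_z\}.$$
By (7), the quantity to be bounded is at most $29\sum_zS_z$. By (8), applied with $g=D_{M'}^2$ for an independent $M'\sim p$, we have $\sum_zI_z\le9\Phi(p)$. It remains to compare $S_z$ with $I_z$.

**Fibers with $\kappa_z\le K$.** By Cauchy–Schwarz and (6), the pair $x=(s,a)$ contributes at most
$$\sqrt{w(x)}\,\sqrt{16\mu(s)m(z)\,\mathbb E_MD_M(x)^2}$$
to $S_z$. Applying Cauchy–Schwarz again over $\mathcal X_z$ gives
$$S_z\le4\sqrt{Km(z)I_z}.\tag{9}$$

**Fibers with $\mathfrak s_z(\alpha)\le K$.** By (5) we may assume $m(z)>0$. An *atom* $e$ consists of a model $M_e$ and an active history of its run that ends at a pair $x_e\in\mathcal X_z$. Let $\sigma_e$ be the corresponding value of $\sigma_h$, and put $\delta_e=D_{M_e}(x_e)\le\sigma_e$. Give the atom the weight
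$$f_e=\frac{p(M_e)\,P^\star(\text{history})}{4m(z)}.$$
By (5), the atoms of each model $M$ have total weight at most $p(M)$. Also $S_z=4m(z)\sum_ef_e\sigma_e\delta_e$.

Draw $e_1,e_2,\dots$ independently, choosing $e$ with probability $f_e\sigma_e^2$. With the remaining probability, choose a null atom at which all distances are zero. Put $U_k(e)=\sum_{i\le k}D_{M_e}(x_{e_i})^2$. Then
$$\mathbb E\sum_ef_eU_k(e)\le\frac{kI_z}{4m(z)}.\tag{10}$$

Call $e$ *$k$-exceptional* if $\delta_e>\alpha$ and $\delta_e^2>U_k(e)$. Among $k+1$ draws, those that are exceptional relative to the other $k$ form a star with $M_0=M^\star$. There are at most $K$ of them, so symmetry gives
$$\mathbb E\sum_ef_e\sigma_e^2\,\mathbf 1\{e\text{ is }k\text{-exceptional}\}\le\frac K{k+1}.\tag{11}$$

Let $k_i=2^i-1$. An atom with $\delta_e>\alpha$ is $k_0$-exceptional. Either it is also $k_\lambda$-exceptional, or for some $1\le i\le\lambda$ it is $k_{i-1}$-exceptional and has $\delta_e^2\le U_{k_i}(e)$. Hence every atom satisfies
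$$\sigma_e\delta_e\le\alpha+\sigma_e^2\,\mathbf 1\{k_\lambda\text{-exceptional}\}+\sum_{i=1}^\lambda\sigma_e\,\mathbf 1\{k_{i-1}\text{-exceptional}\}\sqrt{U_{k_i}(e)} .$$
Multiply by $f_e$, sum over atoms, and take expectations. By Cauchy–Schwarz, (10) and (11), each of the last $\lambda$ terms contributes at most $\sqrt{2KI_z/(4m(z))}$. Therefore
$$S_z\le\alpha N_z+4Km(z)2^{-\lambda}+\lambda\sqrt{8Km(z)I_z},\tag{12}$$
where $N_z$ is the expected number of active steps in $\mathcal X_z$.

Finally, sum (9) or (12) over $z$. We have $\sum_zN_z\le H$ and $\sum_z\sqrt{m(z)I_z}\le3\sqrt{|m|\Phi(p)}$. Multiplying by $29$ gives both claims. ∎

### B.4 Proof of Theorem 1

Put $\Gamma=\lambda^2\Lambda CK\ge1$. If $\Gamma\ell>T$, the bound is trivial. Otherwise $\eta=\sqrt{\ell/(\Gamma T)}$.

Condition on $\hat m$, which has mass $\Lambda C$. Add Proposition 1, applied to each $p_t$, to Lemma 2. For all $\Phi\ge0$ we have $348\sqrt{\Gamma\Phi}-\Phi/(12\eta)\le3\cdot348^2\,\Gamma\eta$. Using $2^\lambda\ge T$, we obtain
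$$u_{M^\star}(\hat m)-\mathbb E[J(\hat\pi)\mid\hat m]\le\frac\ell{\eta T}+\eta+3\cdot348^2\,\Gamma\eta+\frac{116\,\Gamma}{T}+29\alpha H\le c\sqrt{\frac{\Gamma\ell}T}+29\alpha H .$$
If $\kappa_z\le K$ for all $z$, the same computation applies with $\lambda=1$ and without the terms $116\Gamma/T$ and $29\alpha H$.

Take expectations and apply Lemma 1 to $M^\star$. By (1), $u_{M^\star}(C\nu)\ge J(\pi)-\sum_z(d^\pi_{M^\star}(z)-C\nu(z))_+$, which completes the proof. ∎

## C Proofs of the Results in Section 4

### C.1 Proof of Theorem 2

**Construction.** Let $k\ge2$ be the largest power of two not exceeding $K$. Let $G\ge2$ be a power of two, and put $N=Gk$. Partition the field $\mathbb F$ of order $N$ into $G$ groups of size $k$. Put $d=\lfloor\ell/\log N\rfloor$. Models are indexed by $\theta\in\mathbb F^d$, and their episodes have three steps.

1. The environment draws a uniform $w\in\mathbb F^d$ and a bit $e\sim\mathrm{Bernoulli}(\rho)$.
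2. The learner sees $(w,e)$, chooses $i\in\mathbb F$, and moves to $(w,e,i)$.
3. There is a single action. The reward is $0$ if $e=0$. Otherwise it is Bernoulli with mean $\frac12+\Delta\mathbf 1\{i=\langle\theta,w\rangle\}$.

States in the first two steps have a dummy label. The state $(w,e,i)$ is labeled by $w$ and the group of $i$. Every fiber thus has at most $k$ elements.

When $e=1$, the behavior policy plays $\langle\theta,w\rangle$ with probability $\zeta$. In all other cases it plays uniformly. Put $\beta=\rho\zeta$. The two families use the following parameters:

(i) $\rho=1$, $\Delta=8\varepsilon$, $\zeta=0$, and $G$ is the largest power of two not exceeding $C/3$;

(ii) $\rho=32\varepsilon$, $\Delta=1/4$, $\zeta=3/C$, and $G$ is the smallest power of two that is at least $\Lambda/\beta$.

Consider the optimal policy that plays uniformly when $e=0$. Its footprint is at most $G$ times that of the behavior policy in (i), and at most $1/\zeta$ times in (ii). Since $H=3$, it is $C$-covered. In both families $\rho\Delta=8\varepsilon$ and $4\le N\le\Lambda CK/\varepsilon$. Hence $\ell/2\le\log|\mathcal M|\le\ell$.

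**A policy is accurate for few models.** Let $a_\theta(\pi)$ be the probability that $\pi$ plays $\langle\theta,w\rangle$, given $e=1$. Call $\pi$ *accurate for $\theta$* if $a_\theta(\pi)\ge2/N$. An inaccurate policy has sub-optimality $\rho\Delta(1-a_\theta(\pi))>4\varepsilon$.

Equip functions of $(w,i)$ with the inner product $\mathbb E_w\sum_i f(w,i)f'(w,i)$. The functions $\mathbf 1\{i=\langle\theta,w\rangle\}-1/N$ are orthogonal, because distinct linear forms agree with probability $1/N$. They have norm at most $1$, as does $\pi(i|w,e=1)$. Bessel's inequality gives $\sum_\theta(a_\theta(\pi)-1/N)^2\le1$. So each policy is accurate for at most $N^2$ values of $\theta$.

**Change of measure.** Suppose that $T$ is below the claimed bound. For small $c$, the condition on $\ell$ gives $(T+1)N^2\le e^{\ell/4}$. Let $\mathcal E_\theta$ be the event that one of the $T$ policies played, or the output, is accurate for $\theta$. By Markov's inequality, $\mathbb P_\theta(\mathcal E_\theta)\ge3/4$.

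Let $\mathbb P_{\rm null}$ be the experiment with $\Delta=\zeta=0$. By the counting bound, some $\theta$ has
$$\mathbb P_{\rm null}(\mathcal E_\theta)\le(T+1)N^2/|\mathcal M|\le e^{-\ell/4}.$$
Stop both experiments as soon as a policy accurate for this $\theta$ is selected, before it is run. By data processing, the KL divergence from the stopped $\mathbb P_\theta$ to the stopped $\mathbb P_{\rm null}$ is at least $3\ell/16-\log2\ge\ell/8$.

We now bound this divergence by the chain rule. Each episode contributes at most $\rho\cdot(2/N)\cdot4\Delta^2$. A demonstration contributes nothing in (i). In (ii), it shows the correct group with probability $\beta+(1-\beta)/G\le2\beta$, and each other group with probability below $1/G$. It therefore contributes at most $2\beta\log(1+\beta G)$. Consequently
$$\frac\ell8\le\frac{8\rho\Delta^2T}N+2n\beta\log(1+\beta G).$$

In (i), $N\ge CK/12$, so the right side is at most $6144\,T\varepsilon^2/(CK)$. In (ii), we have $\beta=96\varepsilon/C$, $N\ge\Lambda CK/(192\varepsilon)$ and $\beta G\le2\Lambda$. The right side is then at most
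$$\frac{3072\,T\varepsilon^2}{\Lambda CK}+\frac{576\,n\varepsilon\log\Lambda}{C}.$$
For small $c$, both cases give a contradiction. ∎

### C.2 Proof of Theorem 3

(i) A copy of $x$ has the same Hellinger distances as $x$, and a star cannot contain two copies of one pair. Every fiber of the task therefore has star number at most $\mathfrak s(\alpha)$ at each scale $\alpha$. Apply Theorem 1 with $\Lambda=2$ and $\alpha=c\varepsilon/H$.

(ii) Take a star of size $k=\mathfrak s(\alpha)$ in one fiber, and write $D_{ij}=D_{M_i,M_0}(x_j)$. Then $\sum_i\sum_{j\ne i}D_{ij}^2<k$. So the set $I$ of indices $j$ with $\sum_{i\ne j}D_{ij}^2\le2$ has size at least $k/2$. For each $j\in I$,
$$\sum_{i\in I}D_{ij}^2\le3.\tag{13}$$

In the task, the learner chooses $j\in I$ and moves to a state whose only action is a copy of $x_j$. The final state records the draw $y$. Let $B_j$ be an event with $P_{M_j}(B_j|x_j)-P_{M_0}(B_j|x_j)$ equal to the total variation distance. The reward is
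$$\tfrac12+\tfrac12\big(\mathbf 1\{y\in B_j\}-P_{M_0}(B_j|x_j)\big).$$
All policies produce the same labels in all models. Hence every policy is $2$-covered, and the demonstrations carry no information.

Under $M_i$, choice $i$ has mean reward at least $\frac12+\alpha^2/2$, and choice $j$ has mean at most $\frac12+D_{ij}/\sqrt2$. Call $j$ *good for $i$* if its mean under $M_i$ exceeds $\frac12+\alpha^2/4$. This requires $D_{ij}^2>\alpha^4/8$. By (13), each $j$ is good for at most $24/\alpha^4$ indices in $I$.

Run the learner under $M_0$, draw $\hat\jmath$ from its output policy, and draw $i$ uniformly from $I$. The probability that $\hat\jmath$ is good for $i$ is at most $48/(k\alpha^4)\le1/4$. By Lemma 4(b) and (13), the likelihood ratio of $M_i$ to $M_0$ ever leaves $[1/4,4]$ with probability at most $16\cdot3T/|I|\le1/4$.

So for some $i$, with probability at least $1/2$ under $M_0$, the choice $\hat\jmath$ is not good for $i$ and the final likelihood ratio is at least $1/4$. Under $M_i$, the choice is then not good with probability at least $1/8$. Such a choice loses at least $\alpha^2/4$. ∎

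## D Proofs of the Results in Section 5

### D.1 Proof of Proposition 2

Take a star of size $k$, and write $D_{ij}=D_{M_i,M_0}(x_j)$ and $\phi_j=\phi(x_j)$. Let $\Theta_i$ be the matrix for the pair $(M_i,M_0)$.

Keep each index independently with probability $\gamma^2/2$. By Markov's inequality, a kept index $i$ has $\sum_{j\ne i,\ j\text{ kept}}D_{ij}^2<\gamma^2D_{ii}^2$ with conditional probability at least $1/2$. So there is a set $I$ with $|I|\ge\gamma^2k/4$ such that every $i\in I$ satisfies
$$\sum_{j\in I\setminus\{i\}}\min\{1,\|\Theta_i\phi_j\|^2\}<D_{ii}^2\le\min\{1,\|\Theta_i\phi_i\|^2\}.$$
No term on the left equals $1$. Hence $\|\Theta_i\phi_i\|^2>\frac12\sum_{j\in I}\|\Theta_i\phi_j\|^2$.

Put $\Sigma=\sum_{j\in I}\phi_j\phi_j^\top$. Cauchy–Schwarz, applied to each row of $\Theta_i$, gives
$$\|\Theta_i\phi_i\|^2\le(\phi_i^\top\Sigma^+\phi_i)\sum_{j\in I}\|\Theta_i\phi_j\|^2.$$
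So $\phi_i^\top\Sigma^+\phi_i>1/2$ for all $i\in I$. These numbers sum to the rank of $\Sigma$, which gives $|I|\le2d$. ∎

### D.2 Proof of Corollary 1

Fix a label. The mean of the next state is linear in $\phi=(1,\mathbf v,\mathbf u,(v_iv_j)_{i\le j})$, which has dimension $O(k^2)$.

Suppose two models have means that differ by $t\sigma$ in one coordinate. By data processing, the squared Hellinger distance of the rounded coordinates is at most $1-e^{-t^2/8}\le t^2$. There is a cell boundary within $\sigma$ of one of the means. Thresholding there shows that the total variation distance is at least $c\min\{1,t\}$. The squared Hellinger distance is therefore at least $c\min\{1,t^2\}$.

For independent components with squared distances $a_i$, the joint squared distance is $1-\prod_i(1-a_i)$. This lies between $\frac12\min\{1,\sum_ia_i\}$ and $\min\{1,\sum_ia_i\}$. The distance between the two reward distributions is constant on the fiber, so it is a multiple of the constant feature.

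Let $\Theta$ consist of the difference of the two mean maps divided by $\sigma$, with one more row for the reward. Then Proposition 2 applies with a universal $\gamma$, and $\mathfrak s(0)=O(k^2)$. Theorem 1 with $C=C_0H$, $\Lambda=2$ and $\alpha=0$ gives the stated bounds. ∎
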